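# On the Existence of Data-Aware Global Explanations of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data-aware global explanation describes a Graph Neural Network (GNN) by small subgraphs that occur in the data and separate the predicted classes. For independent edges, the recent proof of Friedgut's DNF conjecture shows when such explanations exist. Graph data, however, obey rules such as chemical valency, which make edges dependent. We prove existence theorems for dependent data. Assume that the data distribution satisfies three local conditions, and that on average at most $K$ edges of a graph change the prediction when deleted. Then a ranked list of patterns with $\exp(\mathrm{poly}(K/\varepsilon))$ edges each reproduces the model with error $\varepsilon$, whatever the size of the graphs. Under a Dobrushin condition, patterns of this size also attain, up to $\varepsilon$, the best trade-off between support and denial that patterns of any size can attain. This extends Friedgut's DNF theorem beyond product measures. As an application, every max-pooling GNN on valency-constrained random graphs is explained by a bounded number of bounded motifs. The proofs use no Fourier analysis.

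## 1 INTRODUCTION

Explanations of GNNs are either *instance-level*, accounting for one prediction [17], or *model-level*, accounting for the model as a whole [18]. Lv and Chen [16] argue that a model-level explanation must be *data-aware*. Its patterns should occur in the data, cover many graphs of the explained class (*support*) and cover few other graphs (*denial*). Their DAG-Explainer mines small subgraphs and selects among them by a randomized greedy algorithm.

Every guarantee for such a selection is relative to the mined candidates. It leaves open the question on which the approach rests: "*do small patterns explain the model at all?*" Three cases show what an answer must deal with.

**Case 1. The model is too sensitive.** The parity of a dense random graph has no explanation by small patterns. In general, a ranked list of $k$-edge patterns can change its answer under at most $k$ single-edge deletions. An explainable model must therefore be close to one with few critical edges.

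**Case 2. The data have several phases.** Suppose that graphs come in two different densities and the model reports the density. Single edges almost never matter, yet both classes may contain every small motif. Some mixing assumption is needed.

**Case 3. The data obey domain rules.** For independent edges, few critical edges do imply small patterns [6, 7, 8, 10, 15]. But sparse independent-edge graphs satisfy fixed valency bounds only with exponentially small probability. Approximation theorems for them say nothing about valid molecules, and validity is one of the main concerns of [16].

We show that a bound on critical edges suffices for a broad class of dependent distributions. The two usual tools for product measures, Fourier expansion and coordinatewise sorting, are unavailable here. We replace both by arguments based on one commutation identity. Our contributions are the following:

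- Every model with few critical edges on *regular* data has an accurate ranked explanation by small patterns (Theorem 2.4).
- On *weakly dependent* data, small patterns are nearly as good as arbitrary patterns in support and denial (Theorem 2.5). The model need not be monotone.
- Valency-constrained random graphs are regular, and on them every max-pooling GNN has few critical edges, regardless of its weights (Section 3).

## 2 EXISTENCE OF DATA-AWARE GLOBAL EXPLANATIONS

We first fix notation and assumptions, then state the two theorems and prove them.

### 2.1 Preliminaries

Fix a set of labeled nodes and a finite set $E$ of possible edges. A graph, and likewise a pattern, is a subset of $E$. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$.

The data are $X\sim\mu$. The support $\Omega$ of $\mu$ is assumed closed under edge deletion, and edges that never occur are discarded. The *odds* of an edge are $q_e(X)=\mu(X+e)/\mu(X)$ for $e\notin X$, and $q_e(X)=0$ for $e\in X$. Let $p_e=\mu(e\in X)$, and let $\mu^U$ be the law of $X\setminus U$ given $U\subseteq X$.

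Functions carry the inner product of $L^2(\mu)$. A *field* $v$ assigns a number $v_e(X)$ to each pair with $q_e(X)>0$, and

$$\langle s,v\rangle=\mathbb E\sum_e q_es_ev_e=\sum_e p_e\,\mathbb E_{\mu^e}[s_ev_e].$$

The gradient and its adjoint are

$$\nabla_eu(X)=u(X+e)-u(X-e),\qquad \nabla^*v(X)=\sum_{e\in X}v_e(X-e)-\sum_e q_e(X)v_e(X).$$

Put $\mathcal L=\nabla^*\nabla$ and $I(u)=\langle 1,|\nabla u|\rangle$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

The model is an arbitrary function $\phi:\Omega\to\{0,1\}$, indicating whether the GNN predicts the explained class. Then

$$I(\phi)=\|\nabla\phi\|^2=\mathbb E\,\#\{e\in X:\phi(X-e)\ne\phi(X)\}$$

is the expected number of *critical edges*.

### 2.2 Properties of the Data Distribution

Fix $B\ge1$, $\delta\in(0,1]$ and positive *activities* $\lambda_e$. Write $\lambda^U=\prod_{e\in U}\lambda_e$.

**Property 1.** *An allowed edge has probability comparable to its activity.* We have $q_e\le\lambda_e$, and $\lambda_e\le B\,\mu(e\in X\mid U\subseteq X)$ whenever $e\notin U$ and $U+e\in\Omega$. Consequently $B^{-|U|}\lambda^U\le\mu(U\subseteq X)\le\lambda^U$ for $U\in\Omega$.

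**Property 2.** *One edge has bounded total effect.* If $q_e(X)>0$, then $\sum_y|q_y(X+e)-q_y(X)|\le B$.

**Property 3.** *Edges do not attract each other too strongly.* Define the symmetric matrix $Q_{ey}(X)=q_e(X)\big(q_y(X+e)-q_y(X)\big)$, with entry $0$ if $q_e(X)=0$. For all $X\in\Omega$ and $\xi\in\mathbb R^E$,

$$\sum_{e,y}Q_{ey}\xi_e\xi_y\le(1-\delta)\sum_eq_e\xi_e^2 .$$

**Definition 2.1.** The distribution $\mu$ is *regular* if it has Properties 1–3. It is *weakly dependent* if it has Property 1 and there is a symmetric non-negative matrix $J$ with zero diagonal such that

$$|q_y(X+e)-q_y(X)|\le\lambda_yJ_{ey}\quad(y\ne e,\ q_e(X)>0),\qquad \sum_y\lambda_yJ_{ey}\le1-\delta .$$

Weak dependence implies regularity with $B+1$ in place of $B$, since $Q_{ee}\le0$ and $2|\xi_e\xi_y|\le\xi_e^2+\xi_y^2$. If $\mu$ is regular, then every $\mu^U$ is regular with the same constants. Activities may be arbitrarily small, and an edge may interact with arbitrarily many others. Implicit constants below depend only on $B$ and $\delta$.

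### 2.3 Objectives and Main Results

**Definition 2.2.** A *ranked explanation* is a list of pairs $(s,c)$, with $s\in\Omega$ and $c\in\{0,1\}$, sorted by non-increasing $|s|$ and ending with the empty pattern. On input $X$ it returns the class of the first pattern contained in $X$.

**Definition 2.3.** An *explanation set* $\mathcal E\subseteq\Omega$ *covers* $X$ if some member of $\mathcal E$ is contained in $X$. For $t\in[0,1]$, its value is

$$V_t(\mathcal E)=(1-t)\,\mu(\text{covered},\ \phi=1)-t\,\mu(\text{covered},\ \phi=0).$$

The two probabilities are population versions of the support and denial of [16], with each graph counted once.

A *symmetry* is a permutation of $E$ preserving $\mu$, $\lambda$ and $\phi$. Suppose that all label-preserving node permutations are symmetries. Then an invariant explanation consists of motifs matched by subgraph isomorphism, and the number of motifs is bounded in terms of their size and the number of labels.

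Throughout, $I(\phi)\le K$ with $K\ge1$, and $0<\varepsilon\le1/2$.

**Theorem 2.4.** *Let $\mu$ be regular.*

*(a) Some ranked explanation whose patterns have at most $\exp(O((K/\varepsilon)^8))$ edges agrees with $\phi$ with probability at least $1-\varepsilon$.*

*(b) Its set of pairs can be made invariant under all symmetries, with a larger bound on pattern size that depends only on $K,\varepsilon,B,\delta$.*

**Theorem 2.5.** *Let $\mu$ be weakly dependent and $t\in[0,1]$. There is an invariant explanation set $\mathcal E$, whose patterns have at most $\exp(\mathrm{poly}(K/\varepsilon))$ edges, such that*

$$V_t(\mathcal E)\ge\max_{\mathcal E'\subseteq\Omega}V_t(\mathcal E')-\varepsilon .$$

For increasing $\phi$ and $t=1/2$, the covered graphs differ from $\{\phi=1\}$ in measure at most $2\varepsilon$. This is the statement of Friedgut's DNF conjecture, now for dependent edges.

### 2.4 Covering a Function by Small Patterns

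Expanding the definitions gives, whenever $q_e(X)>0$,

$$\nabla_e\nabla^*v(X)=v_e(X)+\sum_{y\in X}\nabla_ev_y(X-y)-\sum_yq_y(X+e)\nabla_ev_y(X)-\sum_y\big(q_y(X+e)-q_y(X)\big)v_y(X).\tag{1}$$

The two middle terms are the adjoint for $\mu^e$ applied to the field $y\mapsto\nabla_ev_y$. Pairing with a field $s$ yields a Bochner identity (cf. [2]):

$$\langle\nabla^*s,\nabla^*v\rangle=\langle s,v\rangle-\mathbb E\sum_{e,y}Q_{ey}s_ev_y+\mathbb E\sum_{e,y}q_e(X)q_y(X+e)\,\nabla_ys_e\,\nabla_ev_y.\tag{2}$$

If $s$ and $v$ are obtained by applying non-decreasing functions to $\nabla u$, the last term is non-negative. Indeed, each of its two gradients is zero or has the sign of $\nabla_e\nabla_yu$. Write $N_\mu(u)=\|\nabla u\|^2+\delta\|u\|^2$.

**Lemma 2.6.** *(a) Property 3 alone implies $\sum_ep_eN_{\mu^e}(\nabla_eu)\le\|\mathcal Lu\|^2$ and $\delta\operatorname{Var}u\le\|\nabla u\|^2$.*

*(b) Property 2 implies $I(e^{-\eta\mathcal L}u)\le e^{B\eta}I(u)$ for $\eta\ge0$.*

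*(c) Weak dependence implies $\langle\nabla^*\operatorname{sign}(\nabla u),\nabla^*\min(\nabla u,0)\rangle\ge0$.*

*Proof.* For (a), take $s=v=\nabla u$ in (2). This gives the first inequality and shows that nonzero eigenvalues of $\mathcal L$ are at least $\delta$. The kernel consists of constants, since $\Omega$ is connected.

For (b), along $\dot u=-\mathcal Lu$ the derivative of $I(u)$ is, at almost every time, $-\langle\nabla^*\operatorname{sign}(\nabla u),\nabla^*\nabla u\rangle$. By (2) and $\sum_e|Q_{ey}|\le Bq_y$, this is at most $BI(u)$.

For (c), the first term of (2) is $\langle1,|v|\rangle$. The diagonal of $Q$ contributes non-negatively, and its other entries contribute at least $-(1-\delta)\langle1,|v|\rangle$. □

**Definition 2.7.** A *pattern count* of degree $d$ is a function $\Psi(X)=\sum_{U\subseteq X}w(U)$, where $w\ge0$ vanishes on sets with more than $d$ edges. Its *mass* is $|\Psi|=\sum_Uw(U)\lambda^U$, so $\mathbb E\Psi\le|\Psi|$. It is *$\theta$-steady* if $\sum_{y\notin U}\lambda_yw(U+y)\le\theta w(U)$ for all $U$.

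Define $w'(U)=w(U)+\theta^{-1}\sum_{y\notin U}\lambda_yw'(U+y)$ from large sets to small ones. The resulting *$\theta$-closure* is $\theta$-steady and has mass at most $(1+d/\theta)^d|\Psi|$. Comparing coefficients shows that a $\theta$-steady count satisfies

$$\sum_y\lambda_y\nabla_y\Psi\le\theta\Psi,\qquad\sum_{y\ne e}\lambda_y\nabla_y\nabla_e\Psi\le\theta\nabla_e\Psi,\qquad\sum_{e\in X}\nabla_e\Psi\le d\,\Psi.\tag{3}$$

The next lemma takes the place of hypercontractivity.

**Lemma 2.8.** *Let $\kappa_j=\delta(1+j/2)$. There are constants $C_j\le\exp(O(j^4))$ such that, for every regular $\mu$ and every function $f$, some pattern count $\Psi$ of degree $j$ satisfies*

$$|\Psi|\le C_j\|f\|^2,\qquad\kappa_j\big\|(|f|-\sqrt\Psi)_+\big\|^2\le N_\mu(f).$$

*Proof.* We use induction on $j$, for all regular distributions at once. For $j=0$ take $\Psi=0$ and $C_0=1$. Following [12], call $G\subseteq\Omega$ *$(j,\tau)$-global* if $\mu(G\mid U\subseteq X)\le\tau$ for all $U\in\Omega$ with $|U|\le j$.

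*Step 1: functions supported on global sets have large gradient.* On a $(j-1,\tau')$-global set $G'$, a count of degree $j-1$ satisfies $\mathbb E[\Psi1_{G'}]\le\tau'|\Psi|$. The induction hypothesis therefore gives, for every $f$,

$$\|f1_{G'}\|\le\Big(\kappa_{j-1}^{-1/2}+\sqrt{\tau'C_{j-1}/\delta}\Big)N_\mu(f)^{1/2}.\tag{4}$$

Let $\rho$ be the factor in parentheses for $\tau'=(1+B)\tau$.

Suppose that $\psi$ is supported on a $(j,\tau)$-global set $G$. Then $\nabla_e\psi$ is supported on $\{X:X\in G\text{ or }X+e\in G\}$, and this set is $(j-1,(1+B)\tau)$-global for $\mu^e$. To see this, condition $\mu^e$ on $U\subseteq X$. The event $X+e\in G$ has probability at most $\tau$. The event $X\in G$ has probability at most $B\tau$, because the density with respect to $\mu(\cdot\mid U\subseteq X)$ is $q_e/\mu(e\in X\mid U\subseteq X)\le B$.

Solve $\mathcal Lu=\psi-\mathbb E\psi$. By Cauchy–Schwarz, (4) for each $\mu^e$, and Lemma 2.6(a),

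$$\operatorname{Var}\psi=\langle\nabla\psi,\nabla u\rangle\le\rho\|\nabla\psi\|\Big(\sum_ep_eN_{\mu^e}(\nabla_eu)\Big)^{1/2}\le\rho\|\nabla\psi\|\sqrt{\operatorname{Var}\psi}.$$

Also $\operatorname{Var}\psi\ge(1-\tau)\|\psi\|^2$. Choose $\tau=\Theta(1/(j^3C_{j-1}))$ so that $(1-\tau)\rho^{-2}\ge\kappa_{j-1}-\delta/4$. Then

$$N_\mu(\psi)\ge(\kappa_j+\delta/4)\|\psi\|^2.\tag{5}$$

*Step 2: truncation to a global set.* We may assume $f\ge0$. Let $\Psi_0$ minimize $\mathbb E(f^2-\Psi_0)_++\tau\,\mathbb E\Psi_0$ among counts of degree $j$ with weights supported on $\Omega$. Increasing one weight cannot lower this expression, so $\{f^2>\Psi_0\}$ is $(j,\tau)$-global. Comparison with the zero count gives $|\Psi_0|\le B^j\|f\|^2/\tau$.

Let $\Psi_1$ be the $1$-closure of $\Psi_0$. Pointwise, $\sum_{i\ge1}2^i\Psi_1\,1[f^2>2^i\Psi_1]\le2f^2$. Hence for any $m\ge1$ there is $i\le m$ such that $\Psi=2^i\Psi_1$ and $G=\{f^2>\Psi\}$ satisfy $\mathbb E[\Psi1_G]\le2\|f\|^2/m$.

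The function $\psi=(f-\sqrt\Psi)_+$ is supported on the global set $G$, and

$$|\nabla_e\psi(X)|\le|\nabla_ef(X)|+\sqrt{\nabla_e\Psi(X)}\;1[X\in G\text{ or }X+e\in G].$$

By (3), the last field has squared norm at most $(1+j)\mathbb E[\Psi1_G]$. Thus

$$N_\mu(\psi)\le\Big(1+\sqrt{2(1+j)/(m\delta)}\Big)^2N_\mu(f).$$

For a suitable $m=O(j^3)$, this and (5) give $\kappa_j\|\psi\|^2\le N_\mu(f)$. We may take $C_j=2^m(1+j)^jB^j/\tau\le e^{O(j^3)}C_{j-1}$. □

### 2.5 Constructing a Ranked Explanation

A count $\Psi$ of degree $d$ defines a random *dictionary* $\mathcal H$. It contains each set $U$ with probability $1-e^{-w(U)}$, independently of other sets and of $X$. The *observation* is $O=\{U\in\mathcal H:U\subseteq X\}$, and its union $S$ satisfies $\mathbb E|S|\le d|\Psi|$. Put $a_e=\nabla_e\Psi$ and $r_e=e^{-a_e}$. Since

$$\Pr(O\mid X)=1[S\subseteq X]\,e^{-\Psi(X)}\prod_{U\in O}(e^{w(U)}-1),$$

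the law of $X$ given $O$ is $\pi_S(X)\propto\mu(X)e^{-\Psi(X)}1[S\subseteq X]$. Its odds are $q_er_e$.

**Lemma 2.9.** *Let $\mu$ be regular. There is an invariant $(\delta/2)$-steady count, of degree $O((K/\varepsilon)^2)$ and mass $\exp(O((K/\varepsilon)^8))$, with the following property. If $h(O)$ is the more likely value of $\phi(X)$ given $O$, with ties resolved to $0$, then $\Pr(h(O)\ne\phi(X))\le\varepsilon/2$.*

*Proof.* First consider any $(\delta/2)$-steady count. The matrix of Property 3 for $\pi_S$ is

$$r_er_yQ_{ey}-r_er_y\,q_e(X)q_y(X+e)\big(1-e^{-\nabla_e\nabla_y\Psi}\big).$$

The quadratic form of the first part is at most $(1-\delta)\sum_eq_er_e\xi_e^2$. For the second part, use $2r_er_y|\xi_e\xi_y|\le r_e^2\xi_e^2+r_y^2\xi_y^2$ and (3). Its form is at most $(\delta/2)\sum_eq_er_e^2a_e\xi_e^2$, and $r_ea_e\le1$. So $\pi_S$ has Property 3 with constant $\delta/2$. Averaging Lemma 2.6(a) over $O$ gives, for every function $F$,

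$$\mathbb E\operatorname{Var}(F\mid O)\le(2/\delta)\langle r,(\nabla F)^2\rangle.\tag{6}$$

Take $F=e^{-\eta\mathcal L}\phi$ with $\eta=\varepsilon/(16K)$. The spectral theorem and Lemma 2.6(b) give

$$\|\phi-F\|^2\le\varepsilon/16,\qquad\|\nabla F\|^2\le K,\qquad\|\mathcal LF\|^2\le K/\eta,\qquad I(F)\le e^BK.$$

Apply Lemma 2.8 to each $\nabla_eF$ under $\mu^e$, obtaining counts $\Psi_e$ of degree $j$. By Lemma 2.6(a),

$$\sum_ep_e\,\mathbb E_{\mu^e}\big(|\nabla_eF|-\sqrt{\Psi_e}\big)_+^2\le K/(\eta\kappa_j).$$

For $\Gamma>0$, the count $\Gamma\sum_{e\in X}\Psi_e(X-e)$ has degree $j+1$ and mass at most $\Gamma BC_jK$. Let $\Psi$ be its $(\delta/2)$-closure, so that $a_e\ge\Gamma\Psi_e$.

Write $x=|\nabla_eF|$. If $x>2\sqrt{\Psi_e}$, then $x^2\le4(x-\sqrt{\Psi_e})_+^2$. Otherwise $r_ex^2\le2xe^{-a_e}\sqrt{a_e/\Gamma}\le x/\sqrt\Gamma$. Hence

$$\langle r,(\nabla F)^2\rangle\le\frac{4K}{\eta\kappa_j}+\frac{e^BK}{\sqrt\Gamma}\le\frac{\varepsilon\delta}{32}$$

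for suitable $j,\Gamma=O((K/\varepsilon)^2)$. Averaging $\Psi$ over symmetries preserves its mass and steadiness. It also preserves the last bound, because $F$ is invariant and $e^{-a}$ is convex.

Now (6) gives $\mathbb E\operatorname{Var}(\phi\mid O)\le2(\varepsilon/16)+2(\varepsilon/16)$. The error of $h$ is at most twice this. □

*Proof of Theorem 2.4(a).* Use the count of Lemma 2.9 and put $k=2d|\Psi|/\varepsilon$. By Markov's inequality and averaging, some fixed dictionary satisfies $\mu(h(O)\ne\phi\text{ or }|S|>k)\le\varepsilon$. List every $s\in\Omega$ that is a union of its members and has $|s|\le k$. Give $s$ the class $h(\{U\in\mathcal H:U\subseteq s\})$. If $|S|\le k$, then $S$ is the unique largest listed pattern in $X$, and its class is $h(O)$. □

Part (b) is proved in the Supplementary Material.

### 2.6 Optimizing Support and Denial

We now assume weak dependence and prove Theorem 2.5 with error $6\varepsilon$, which suffices after rescaling. The graphs covered by an explanation set form an increasing family, every increasing family arises in this way, and a family with indicator $g$ has value $\mathbb E[(\phi-t)g]$. We choose a family that trades value against boundary, and show that it already contains the small patterns we need.

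Let $\Psi_0$ be the count of Lemma 2.9, let $d$ be its degree, and put $\bar\phi(X)=\mathbb E[h(O)\mid X]$. Then $\bar\phi$ is invariant, $\mathbb E|\bar\phi-\phi|\le\varepsilon$, and $|\nabla\bar\phi|\le\min(b,1)$ for $b=\nabla\Psi_0$. Define

$$\mathcal P(u)=I(u)-\Lambda\,\mathbb E[(\bar\phi-t)u],\qquad\Lambda=K/\varepsilon^2.$$

On increasing functions $u:\Omega\to[0,1]$ this functional is linear. Averaging a minimizer over symmetries and passing to a level set gives an invariant minimizer $g=1_{\mathcal A}$. Put $\mathcal Z=\Omega\setminus\mathcal A$.

**Lemma 2.10.** $\mathbb E[(\phi-t)g]\ge\max V_t-4\varepsilon$.

*Proof.* For $\Gamma>0$, the minimizer $u$ of $\|u-\phi\|^2+\Gamma\|(\nabla u)_-\|^2$ satisfies $\phi=u+\Gamma\nabla^*\min(\nabla u,0)$. Pairing with $\nabla^*\operatorname{sign}(\nabla u)$ and using Lemma 2.6(c) gives $I(u)\le K$. As $\Gamma\to\infty$, $u$ tends to the projection $u^*$ of $\phi$ onto the cone of increasing functions. Thus $I(u^*)\le K$.

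The residual $\phi-u^*$ has non-positive inner product with every increasing function, so $\max V_t\le\mathbb E(u^*-t)_+$. It is orthogonal to $u_0=\min(1,(u^*-t)_+/\varepsilon)$, since both $u^*\pm\varepsilon u_0$ are increasing. Therefore $\mathbb E[(\phi-t)u_0]\ge\max V_t-\varepsilon$, and $I(u_0)\le K/\varepsilon$. The claim follows from $\mathcal P(g)\le\mathcal P(u_0)$. □

Next we compare $g$ with functions that are not increasing. Define

$$(\mathcal Jb)_e(X)=\frac1{1-3\delta/4}\sum_y\lambda_yJ_{ey}b_y(X-e),\qquad\omega=\sum_{i\ge0}\mathcal J^i\min(b,1).$$

The operator $\mathcal J$ contracts the supremum norm by the factor $1-\delta/4$. Each $\omega_e$ is increasing on $2^E$ and independent of the edge $e$. By construction and (3), for $e\notin X$,

$$|\nabla\bar\phi|\le\omega\le\frac4\delta,\qquad\sum_y\lambda_yJ_{ey}\omega_y\le\Big(1-\frac{3\delta}4\Big)\omega_e,\qquad\sum_{y\notin X}\lambda_y\nabla_y\omega_e\le\frac\delta2\,\omega_e.\tag{7}$$

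Each $(\mathcal J^ib)_e$ is a count of degree $d-1$. Since $J$ is symmetric, $\mathcal J$ also contracts the $\lambda$-weighted sum of their masses by $1-\delta/4$. Hence $\Psi_1(X)=\sum_{e\in X}\sum_{i\ge0}(\mathcal J^ib)_e(X)$ is a count of degree $d$ with $|\Psi_1|\le4d|\Psi_0|/\delta$ and $\omega\le\nabla\Psi_1$.

**Lemma 2.11.** *Let $W(u)=\langle\omega,(\nabla u)_-\rangle$. Every $u:\Omega\to[0,1]$ satisfies $\mathcal P(g)\le\mathcal P(u)+(4\Lambda/\delta)W(u)$.*

*Proof.* Run the directed heat flow $\dot u=-\nabla^*v$ with $v=\min(\nabla u,0)$. It preserves $\mathbb Eu$ and, by the maximum principle, the range $[0,1]$. By Lemma 2.6(c) it does not increase $I(u)$.

At almost every time, $\dot W=-\langle\nabla^*s,\nabla^*v\rangle$ with $s=-\omega\,1[\nabla u<0]$. In (2) the first term is $W$, and the second is at least $-(1-3\delta/4)W$ by (7).

For the third term, write $x=\nabla_eu(X)$ and $x'=\nabla_eu(X+y)$. Then $\nabla_ev_y=\sigma(x'-x)$ for some $\sigma\in[0,1]$, while

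$$\nabla_ys_e=\omega_e(X)\big(1[x<0]-1[x'<0]\big)-\nabla_y\omega_e\,1[x'<0].$$

Their product is at least $-x_-\nabla_y\omega_e$. By (7), the third term is at least $-(\delta/2)W$. Thus $\dot W\le-(\delta/4)W$.

The same computation with $\omega\equiv1$ shows that $u$ converges to an increasing function. The derivative of $\mathbb E[\bar\phi u]$ is $-\langle\nabla\bar\phi,v\rangle$, whose absolute value is at most $W$. So $\mathcal P$ grows by at most $(4\Lambda/\delta)W(u)$ along the flow, and its final value is at least $\mathcal P(g)$. □

Let $\gamma\in(0,\delta/2]$ be chosen later, and put

$$\Lambda'=1+32\Lambda/\delta^2,\qquad\theta=\frac{\gamma}{4\Lambda'(B+3)}.$$

From now on $\Psi$ is the $\theta$-closure of $\Psi_1/\theta$, and $\mathcal H,O,S,\pi_S,a,r$ refer to this count. In particular $\omega\le\theta a$. For $S\in\mathcal Z$, let $\zeta_S=\pi_S(\mathcal Z)>0$ and $\beta_S=\pi_S(\cdot\mid\mathcal Z)$, and set

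$$\Phi_S=\mathbb E_{\beta_S}\sum_eq_er_e\nabla_eg,\qquad\Phi'_S=\mathbb E_{\beta_S}\sum_eq_er_ea_e\nabla_eg.$$

**Lemma 2.12.** *Let $R_e=\sum_y\lambda_yJ_{ey}(1-r_y)+\delta/2+\gamma a_e/2$. If $S\in\mathcal Z$ and $|\nabla_ef|\le\kappa R_e$ on graphs containing $S$, then*

$$|\mathbb E_{\beta_S}f-\mathbb E_{\pi_S}f|\le\kappa(\Phi_S+\gamma\Phi'_S).$$

*Proof.* Work with the operators of $\pi_S$, and solve $\mathcal L\chi=f-\mathbb E_{\pi_S}f$. Let $m$ be the maximum of $|\nabla_e\chi(X)|/(1+\gamma a_e(X))$. Evaluate (1) with $v=\nabla\chi$ at a maximizing pair, where we may assume $\nabla_e\chi\ge0$.

The first term is $m(1+\gamma a_e)$. The second is non-negative, because $a_e$ is increasing. The third is at least $-m\gamma\theta a_e$ by (3). In the fourth, $y=e$ contributes non-negatively, and the other edges contribute at least

$$-m\sum_{y\ne e}\lambda_y(J_{ey}+\nabla_y\nabla_e\Psi)\,r_y(1+\gamma a_y)\ge-m\Big(\sum_y\lambda_yJ_{ey}r_y+\gamma+\theta a_e\Big).$$

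Since $\gamma\le\delta/2$ and $\theta\le\gamma/4$, the total is at least $mR_e$. Hence $m\le\kappa$. Finally, $\mathbb E_{\beta_S}f-\mathbb E_{\pi_S}f=-\langle\nabla g,\nabla\chi\rangle_{\pi_S}/\zeta_S$. □

*Proof of Theorem 2.5.* We show that when $X\in\mathcal A$, the small observed pattern $S$ is usually in $\mathcal A$ too. For each dictionary and small $\eta>0$, define

$$u_{\mathcal H}(X)=g(X)-\eta\,1[S\in\mathcal Z]\Big(1-\frac{1_{\mathcal Z}(X)}{\zeta_S}\Big)\in[0,1].$$

The perturbation has mean zero given $O$. We apply Lemma 2.11 to $u_{\mathcal H}$ and average over $\mathcal H$. Group the transitions $X\to X+y$ by the observation $O$ at $X$. Only observations with $S\in\mathcal Z$ contribute. Fix one, and omit the subscript $S$ from $\pi$ and $\beta$.

*Case i. The observation does not change.* This has probability $r_y(X)$. The gradient changes only on transitions from $\mathcal Z$ to $\mathcal A$, where it falls by $\eta/\zeta_S$. These transitions change $I$ by $-\eta\Phi_S$ and add nothing to $W$.

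*Case ii. New sets are observed.* Let the outcome $o$ record $y$ and the new sets, and let $T$ be the new union. Let $P_o(X)$ be the probability of these new sets at $X+y$. It depends only on $X-y$, as do

$$k_y(X)=\frac{q_y(X-y)}{1+q_y(X-y)r_y(X)},\qquad\rho_o=k_yP_o.$$

Under $\pi$, the function $k_y$ is the conditional mean of $q_y$ given $X-y$. So these transitions have total weight $\mathbb E_\pi\rho_o$, and their upper endpoint has law $\pi_T$. Because $\mathcal Z$ is decreasing,

$$\mathbb E_\pi\big[q_yP_o1_{\mathcal Z}(X+y)\big]\le\zeta_S\,\mathbb E_\beta\rho_o\le\mathbb E_\pi\big[q_yP_o1_{\mathcal Z}(X)\big].\tag{8}$$

Put $\Delta_o=\mathbb E_\beta\rho_o-\mathbb E_\pi\rho_o$. The perturbation has mean zero at the upper endpoint. By the right inequality of (8), the total signed gradient therefore changes by at most $-\eta\Delta_o$.

For small $\eta$, a negative gradient requires both endpoints to be in $\mathcal Z$, and then has size $\eta(1/\zeta_S-1/\zeta_T)_+$. Such transitions have weight $\zeta_T\mathbb E_\pi\rho_o$. By the left inequality of (8), their total negative gradient is at most $\eta(\Delta_o)_+$. Since $|x|=x+2x_-$, the change in $I$ is at most $\eta|\Delta_o|$.

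The upper endpoint of these negative transitions has law $\beta_T$, whose odds are at most $\lambda$. This law is stochastically dominated by starting from $T$ and adding each edge $e$ at rate $\lambda_e$ for unit time. The last inequality of (7) then gives $\mathbb E_{\beta_T}\omega_y\le e^{\delta/2}\omega_y(T)\le2\omega_y(T)$. So the contribution to $W$ is at most $2\eta\,\omega_y(T)|\Delta_o|$.

To combine the cases, define

$$f=\sum_o\sigma_o\rho_o-\Lambda\bar\phi,\qquad\sigma_o=\operatorname{sign}(\Delta_o)\Big(1+\frac{8\Lambda}\delta\omega_y(T)\Big).$$

Lemma 2.11 now gives

$$\mathbb E_O[\Phi_S;\,S\in\mathcal Z]\le\mathbb E_O[\mathbb E_\beta f-\mathbb E_\pi f;\,S\in\mathcal Z].\tag{9}$$

We bound $\nabla f$. Write $\sum_o\sigma_o\rho_o=\sum_yk_ym_y$, where $m_y$ sums $\sigma_oP_o$ over the outcomes of $y$. Neither factor depends on the edge $y$, and $|\sigma_o|\le\Lambda'$. For $e\ne y$,

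$$|m_y|\le(1-r_y)\Big(1+\frac{8\Lambda}\delta\omega_y\Big),\qquad|\nabla_em_y|\le2\Lambda'\nabla_e\nabla_y\Psi,\qquad|\nabla_ek_y|\le\lambda_yJ_{ey}+\lambda_y^2\nabla_e\nabla_y\Psi.$$

The middle bound holds because adding $e$ alters the outcome only if a dictionary member containing both $e$ and $y$ is observed. With $k_y\le\lambda_y\le B$, (3), (7) and $\omega\le\theta a$, we obtain

$$|\nabla_ef|\le\sum_y\lambda_yJ_{ey}(1-r_y)+\Lambda'(B+3)\theta a_e\le(1-\delta/2)R_e.$$

Let $\Phi=\mathbb E_O[\Phi_S;S\in\mathcal Z]$, and define $\Phi'$ likewise. By (9) and Lemma 2.12, $\Phi\le(1-\delta/2)(\Phi+\gamma\Phi')$. Hence $\Phi\le2\gamma\Phi'/\delta$.

For every set $U$ we have $\beta_S(U\subseteq X)\le\lambda^{U\setminus S}$ and $\mathbb E_O\lambda^{U\setminus S}\le2^{|U|}\lambda^U$. Splitting $\Phi'$ according to whether $a_e\le\delta/(4\gamma)$ therefore gives

$$\Phi'\le\frac\delta{4\gamma}\Phi+e^{-\delta/(4\gamma)}d\,2^d|\Psi|\le\frac{\Phi'}2+e^{-\delta/(4\gamma)}d\,2^d|\Psi|.$$

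Apply Lemma 2.12 to $g$ itself, with $\kappa=2/\delta$:

$$\Pr(X\in\mathcal A,\ S\in\mathcal Z)\le\frac2\delta(\Phi+\gamma\Phi')\le\frac8\delta\,e^{-\delta/(4\gamma)}d\,2^d|\Psi|.$$

Since $|\Psi|\le\exp(\mathrm{poly}(K/\varepsilon))\,\gamma^{-d-1}$, some $\gamma=1/\mathrm{poly}(K/\varepsilon)$ makes this at most $\varepsilon$.

Take $\mathcal E=\{s\in\mathcal A:|s|\le d|\Psi|/\varepsilon\}$. This set is invariant and covers only graphs of $\mathcal A$. By Markov's inequality, it covers all of $\mathcal A$ except measure $2\varepsilon$. Lemma 2.10 gives $V_t(\mathcal E)\ge\max V_t-6\varepsilon$. □

## 3 APPLICATIONS AND DISCUSSION

### 3.1 Data Distributions

**Valency-constrained graphs.** Give each node $v$ a valency $b_v$. On simple graphs, let

$$\mu(X)\propto\lambda^X\,1[\deg_X(v)\le b_v\text{ for all }v].\tag{10}$$

**Proposition 3.1.** *If $\lambda_e\le1/2$ and $\sum_{e\ni v}\lambda_e\le\Delta$ for all $e$ and $v$, then (10) is regular with $B=e^{2\Delta}$ and $\delta=1/2$.*

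*Proof.* Given $U\subseteq X$, the probability that no other edge touches the ends of $e$ is at least $\prod_{y\cap e\ne\emptyset}(1+\lambda_y)^{-1}\ge e^{-2\Delta}$. On that event $q_e=\lambda_e$, provided $e\notin U$ and $U+e\in\Omega$. This gives Property 1. Adding $e$ blocks activity at most $2\Delta$, which gives Property 2.

Call a node *tight* if it has exactly one free bond, and let $n_e\le2$ count the tight ends of $e$. Then

$$\sum_{e,y}Q_{ey}\xi_e\xi_y=\sum_e(n_e-1)q_e^2\xi_e^2-\sum_{v\text{ tight}}\Big(\sum_{e\ni v}q_e\xi_e\Big)^2\le\frac12\sum_eq_e\xi_e^2.\qquad\square$$

No smallness of $\Delta$ is needed. If $\Delta<1/2$, the distribution is also weakly dependent.

**Interacting contacts.** Let $\mu(X)\propto\prod_{e\in X}z_e\cdot\exp(\sum_{\{e,y\}\subseteq X}A_{ey})$, with $z_e\le1$ and $\sum_y|A_{ey}|\le1/2$. Interactions may have either sign. Taking $\lambda_e=e^{1/2}z_e$ and $J=|A|$ shows that $\mu$ is weakly dependent with absolute constants.

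**Two phases.** Property 3 cannot be omitted from Theorem 2.4(b). Consider the low-temperature Curie–Weiss law $\mu(X)\propto\exp((2|X|-m)^2/m)$ on $m=\binom n2$ edges. Its odds lie in $[e^{-4},e^4]$, and adding one edge multiplies the other odds by $e^{8/m}$, so Properties 1 and 2 hold. The balanced model $1[|X|>m/2]$ has $o(1)$ critical edges. Yet every fixed motif occurs with probability tending to one, so invariant explanations of bounded size are asymptotically constant.

### 3.2 GNN Models to Be Explained

**Corollary 3.2.** *In Proposition 3.1, suppose that all valencies are at most $\Delta$, and that valencies and activities depend only on node labels. Consider an $L$-layer message-passing GNN with $D$-dimensional global max pooling, followed by any classifier. It has a ranked explanation by motifs with error at most $\varepsilon$. The number and size of the motifs are bounded in terms of $\Delta,L,D,\varepsilon$ and the number of labels.*

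*Proof.* For each graph and pooled coordinate, fix a maximizing node. Suppose that the coordinate differs between $X$ and $X+e$. In the graph with the larger value, an end of $e$ must lie within distance $L$ of that node. This ball has at most $(\Delta+1)^L$ nodes, each with at most $\Delta$ present edges and total activity at most $\Delta$. Hence $I(\phi)\le2\Delta D(\Delta+1)^L$, and Theorem 2.4(b) applies. □

### 3.3 Limitations

These are existence theorems, and their bounds are far from practical. Exponential dependence on $K$ is necessary even for independent edges [6], but our exponent is larger, and the bound in Theorem 2.4(b) is of tower type. We have not proved Theorem 2.5 for all regular distributions.

We also do not guarantee that the GNN scores a pattern highly in isolation, as [16] requests. Our assumptions cannot imply this, since they say almost nothing about predictions on graphs much smaller than the data.

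## 4 RELATED WORK

**Explainability of GNNs.** GNNExplainer [17] explains single predictions, while XGNN [18] generates class prototypes. Support, denial and compliance with domain rules come from Lv and Chen [16]. Koriche and Bounia [14] learn global explanations by feature subsets under product distributions.

**Functions with few critical coordinates.** Friedgut [7] approximated increasing properties of $G(n,p)$ by small subgraphs and conjectured that symmetry is unnecessary. Bourgain, in an appendix to that paper, and Hatami [10] obtained structure theorems without symmetry. Liu and Meng [15] proved the conjecture. Filmus and Minzer [6] obtained the optimal width $2^{O(K/\varepsilon)}$, and decision lists for arbitrary Boolean functions. All these results concern product measures. Our observation $O$ is a randomized relative of Hatami's pseudo-juntas, and Lemma 2.8 plays the role of global hypercontractivity [12].

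**Dependent distributions.** Koehler, Lifshitz, Minzer and Mossel [13] proved influence inequalities for bounded-degree Markov random fields with correlation decay. Hypercontractivity is also known on high-dimensional expanders with sufficiently weak correlations [1, 9]. To our knowledge, no DNF or decision-list theorem was known for sparse distributions such as (10).

**Analytic tools.** The Bochner method for spectral gaps of particle systems is due to Boudou, Caputo, Dai Pra and Posta [2]. A matrix condition like Property 3, with applications to degree constraints, appears in [4]. Step 1 of Lemma 2.8 uses the variance representation of Helffer and Sjöstrand [11]. The directed heat flow comes from Ferreira Pinto [5], and trading fidelity against boundary is standard in image denoising [3].

## 5 CONCLUSION

On regular data, a model can be approximated by ranked lists of bounded patterns exactly when it can be approximated by models with a bounded expected number of critical edges. On weakly dependent data, restricting a support–denial explainer for such a model to small patterns loses arbitrarily little. It remains open whether the second statement holds for all regular data, and whether the size bound $2^{O(K/\varepsilon)}$ survives dependence.

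## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proof of Theorem 2.4(b)

We replace the random dictionary by an invariant deterministic one. Take $\Psi$, $d$ and $h$ from Lemma 2.9. Put $M=1+2^d|\Psi|$ and $\gamma=\varepsilon/10$. Define the *link* of a set $V$ by

$$\ell(V)=\sum_{U\supseteq V}w(U)\lambda^{U\setminus V},\qquad\text{so that}\quad\sum_V\lambda^V\ell(V)\le M.$$

Fix $1=\tau_0>\tau_1>\cdots$, with each term sufficiently small in terms of its predecessor and $K,\varepsilon,B,\delta$. A set of positive weight has at most $2^d$ subsets. Hence for some $i\le M/\gamma$, the sets having a subset with link in $[\tau_{i+1},\tau_i)$ have total mass at most $\gamma$. Call these sets *exceptional*. The observation contains one with probability at most $\gamma$.

Call $V$ *heavy* if $\ell(V)\ge\tau_i$, and let $\operatorname{core}(X)$ be the union of the heavy subsets of $X$. With probability at least $1-2\gamma$, the graph $X$ has at most $M/(\gamma\tau_i)$ heavy subsets and no subset of link above $M/\gamma$. Let $\mathcal S$ be the family of cores of such graphs. Its members have size at most $k=dM/(\gamma\tau_i)$.

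If $T$ is contained in a member of $\mathcal S$, then

$$\sum_{V\text{ heavy}}\lambda^{V\setminus T}\le\frac1{\tau_i}\sum_{V_0\subseteq T}\sum_{V\supseteq V_0}\lambda^{V\setminus V_0}\ell(V)\le\frac{2^{k+d}M}{\gamma\tau_i}.$$

Building a core by adding heavy sets one at a time gives $\sum_{S\in\mathcal S}\lambda^S\le C$, where $C$ depends only on $\tau_i,M,d,\gamma$.

For $S\in\mathcal S$, let $\mathcal U_S$ consist of the sets $U$ such that $\ell(V)<\tau_{i+1}$ for every $V\subseteq U$ with $V\not\subseteq S$. Put $f_S(X)=\mathbb E[h(O\cap\mathcal U_S)\mid X]$. If $\operatorname{core}(X)=S$ and no exceptional set is observed, then $O\subseteq\mathcal U_S$. Therefore

$$\mathbb E\big[|\phi(X)-f_{\operatorname{core}(X)}(X)|;\ \operatorname{core}(X)\in\mathcal S\big]\le\varepsilon/2+\gamma.$$

For $e\notin S$, the value $|\nabla_ef_S(X)|$ is at most the total weight of the sets $U\in\mathcal U_S$ with $e\in U\subseteq X+e$. Lemma 2.6(a) for $\mu^S$ gives

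$$\delta\operatorname{Var}(f_S\mid S\subseteq X)\le\sum_{e\notin S}\ \sum_{\substack{U,U'\in\mathcal U_S\\e\in U\cap U'}}w(U)w(U')\lambda^{(U\cup U')\setminus S}\le\frac{2^kM}\gamma\cdot d\,2^{k+d}\tau_{i+1}.$$

For the last step, fix $U$ and $e$, and group $U'$ by $V=U'\cap(U\cup S)$. This set contains $e$, so its link is below $\tau_{i+1}$. Then use $\sum_Uw(U)\lambda^{U\setminus S}\le2^kM/\gamma$.

For $\tau_{i+1}$ small enough, $\sum_{S\in\mathcal S}\lambda^S\operatorname{Var}(f_S\mid S\subseteq X)\le\gamma^2$. By Cauchy–Schwarz, replacing each $f_S$ by its mean given $S\subseteq X$ costs at most $\gamma$ in expected absolute error. The majority value of $\phi$ given the core does at least as well as any such constant.

List all unions of heavy sets that lie in $\Omega$ and have size at most $k$. Label each by this majority value, resolving ties to $0$. The list is invariant, and it selects $\operatorname{core}(X)$ whenever that core is in $\mathcal S$. Its error is at most $\varepsilon/2+4\gamma\le\varepsilon$. □
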